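# A Short Privacy Proof for Retrieval-Augmented Generation with Plausible Deniability

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a short proof of the per-attempt differential privacy theorem for **PD-RAG**, the retrieval-augmented generation mechanism of Bao, Jin, Bindschaedler and Cai. We keep the original constants and assumptions: substituting a document changes at most one retrieved document, and answers are sampled and scored with the same positive distributions. The existing proof studies the probabilities of passing and failing a noisy threshold test, and needs a lemma on geometric tails for each. We instead study the joint distribution of the candidate answer and its noisy count, *before* the threshold is applied. Two pointwise inequalities then give the passing and rejection bounds in a few lines each. The same calculation also lowers the per-attempt $\delta$.

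## 1 Introduction

Retrieval-augmented generation (RAG) [9] answers a query using documents from a corpus, so its answers can expose those documents. PD-RAG [1] limits this exposure with a privacy test. It splits the retrieved documents into groups, samples an answer from one group, and counts the other groups that give this answer a similar probability. The answer can be released only if a noisy version of the count reaches a threshold. The main theorem of [1] gives explicit differential privacy bounds for one such attempt, both for released answers and for rejection.

The proof in [1] begins by summing out the noise, which turns every probability into an expression in geometric tails. It must then bound the ratio of consecutive tails on both sides of the threshold, maximize a ratio of failure probabilities over all counts, separate small counts from large ones, and optimize one more ratio for rejections.

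We propose to keep the noisy count as a variable. For a given seed group, the probability of an answer together with a noisy count is a product of two factors, which can be compared by inspection. We apply the threshold only after this comparison.

Our contributions, all under the retrieval and sampling assumptions of [1] (Section 3.1):

- We prove the main theorem of [1] for all of its parameters (Theorem 1). The proof, in Appendix A, uses no outside result, compares no ratios of tails, and solves no optimization problem.
- We read off a smaller $\delta$ from the same calculation. It is optimal over all models when the number of groups is at least the tradeoff parameter $t$ (Proposition 2).
- We deduce a guarantee for the mechanism with retries, whose additive term grows with the number of attempts (Corollary 3).

## 2 Background and Related Work

**Differential Privacy.** We use differential privacy (DP) [6] with substitution neighbors: two corpora are neighbors if replacing one document turns one into the other.

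**Definition 1.** *A mechanism $\mathcal F$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal F(D)\in S]\le e^{\varepsilon}\Pr[\mathcal F(D')\in S]+\delta$ for all neighbors $D,D'$ and all output sets $S$.*

**Plausible Deniability.** Bindschaedler, Shokri and Gunter [4] introduced the binned counting test for data synthesis. With Laplace noise, they obtained a bound for released records whose $\varepsilon$ has the form in Eq. (3) below. Bao et al. [2] carried the approach over to gradient descent, and [1] credits its two tail lemmas to that work. We take three ideas from [1, 4]: matching the partitions of neighboring corpora, isolating the group that changes, and comparing that group with the others in its bin.

**Existing Proof Techniques.** Adding two-sided geometric noise to a count is the mechanism of Ghosh, Roughgarden and Sundararajan [7]. Retaining the noisy value behind a threshold test is familiar from the sparse vector technique with gap [11, 5].

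Our rejection bound uses the nonnegative differences $e^{\varepsilon}P-P'$ and $e^{\varepsilon}P'-P$ of two $\varepsilon$-indistinguishable distributions. These appear in Murtagh and Vadhan's proof [10] of the reduction to randomized response due to Kairouz, Oh and Viswanath [8]. The resulting gain is an instance of privacy amplification by random post-processing [3]. Our contribution is to use these devices to replace the tail analysis in [1].

## 3 Plausible Deniability Before the Threshold

The intuition is as follows. If the seed is an unchanged group, the candidate answer has the same distribution under both corpora, and the geometric mechanism protects its count. If the seed is the changed group, every other group in its bin would have produced the same answer *and the same noisy count* with comparable probability.

### 3.1 Setup and Problem Statement

Fix a query and a finite set $\Omega$ of answers. The parameters are a number of groups $m\ge2$, a number of retrieved documents $N$ divisible by $m$, an integer threshold $K$, and reals $\gamma>0$, $\beta>1$ and $0<\psi<1$. Put $\alpha=e^\gamma$. The following two assumptions are those of [1, Section 3 and Appendix B.1].

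**Retriever (A1).** The sets of $N$ documents retrieved from neighboring corpora differ by at most one substitution.

**Language model (A2).** Each group $G$ of documents determines a strictly positive probability distribution $p_G$ on $\Omega$, which is used both to sample and to score answers.

### 3.2 The PD-RAG Algorithm

The noise $Z$ has mass function $\mu(z)=\frac{\beta-1}{\beta+1}\beta^{-|z|}$ on $\mathbb Z$. Summing a geometric series gives

$$\Pr[Z\ge k]=\frac{\beta^{-k}}{1+\beta^{-1}}\qquad\text{for integers }k\ge0. \tag{1}$$

One attempt $\mathcal F(D)$ has four steps.

1. Split the retrieved documents uniformly at random into groups $G_1,\dots,G_m$ of equal size. Write $p_i=p_{G_i}$.
2. Choose a uniform seed $i\in[m]$ and sample $y\sim p_i$.
3. Draw an independent $Z$ and form the *noisy count* $x=\tau_i(y)+Z$, where
$$\tau_i(y)=\#\big\{k\ne i:\ \lfloor\log p_k(y)/\gamma\rfloor=\lfloor\log p_i(y)/\gamma\rfloor\big\}. \tag{2}$$
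We call $\lfloor\log p_i(y)/\gamma\rfloor$ the *bin* of group $i$ for $y$.
4. If $x\ge K$, output $y$ with probability $1-\psi$. In every other case output $\perp$.

The full algorithm makes up to $R+1$ independent attempts and returns the first answer released. If all attempts give $\perp$, it returns a fallback answer whose distribution does not depend on the corpus.

### 3.3 Privacy Analysis

**Theorem 1** (Per-Attempt Privacy Budget [1])**.** *Assume (A1) and (A2). Let $D,D'$ be neighbors and let $t$ be an integer with $1\le t<K$. Every $S\subseteq\Omega$ satisfies $\Pr[\mathcal F(D)\in S]\le e^{\varepsilon(t)}\Pr[\mathcal F(D')\in S]+\delta(t)$, where*

$$\varepsilon(t)=\log\beta+\log\Big(1+\frac{e^\gamma}{t}\Big),\qquad \delta(t)=\frac{(1-\psi)\,\beta^{-(K-t)}}{(1+\beta^{-1})\,m}. \tag{3}$$

*Moreover, $\Pr[\mathcal F(D)=\perp]\le e^{\varepsilon_\perp}\Pr[\mathcal F(D')=\perp]$, where*

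$$\varepsilon_\perp=\log\Big(\zeta\big(1-\tfrac1m\big)+\tfrac1{m\psi}\Big),\qquad \zeta=\frac{\beta+\psi}{1+\beta\psi}\le\beta. \tag{4}$$

Appendix A contains the whole proof. The next two statements, proved in Appendix B, are by-products and play no part in it.

**Proposition 2** (Optimal Additive Term)**.** *Under the hypotheses of Theorem 1, $\delta(t)$ can be replaced by*

$$\delta^*(t)=\frac{\delta(t)}{t}\max_{k\in\{1,\dots,t\}}k\beta^{-k}\ \le\ \frac{\delta(t)}{\beta}.$$

*If $m\ge t$, no smaller additive term is valid with $\varepsilon(t)$ for all retrievers and models satisfying (A1) and (A2).*

**Composition.** The two per-attempt bounds extend to the full algorithm.

**Corollary 3** (Budget with Retries)**.** *Assume (A1) and (A2). For each integer $1\le t<K$, the full algorithm is $\big(R\varepsilon_\perp+\max\{\varepsilon_\perp,\varepsilon(t)\},\ (R+1)\delta^*(t)\big)$-DP.*

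The discussion after the theorem in [1] states a total additive term $\delta(t)$ for every $R$. Corollary 3 confirms this when $R+1\le\beta$, which covers the headline configurations of [1] ($R=1$, $\beta=5$). For large $R$ that statement fails (Appendix B.2), but Theorem 1 is unaffected.

## 4 Comparison

We compare with [1, Appendix B], the only earlier proof of Theorem 1 that we know. Table 1 lists the steps that change.

Table 1: **Steps of the two proofs.**

| Step | Proof in [1] | Appendix A |
|---|---|---|
| Factor $\beta$ | Lemma on ratios of consecutive tails, below and above the threshold | Adjacent values of $\mu$ differ by a factor $\beta$ |
| Factor $\zeta$ | Second lemma, maximizing a ratio of failure probabilities over all counts | One line, Eq. (9) |
| Passing bound | Separate estimates for small and large counts, then merged | One pointwise inequality, Eq. (7), then summed |
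| Rejection bound | Worst case of a linear-fractional function of an auxiliary variable | Average of linear inequalities |

The main saving is that the single comparison (5) does the work of both tail lemmas. In particular, $\zeta$ appears without locating the count at which rejection leaks most. All that remains of the distinction between small and large counts $c$ is the sign of a factor $1-c/t$.

## 5 Conclusion

Under its original assumptions, the per-attempt privacy theorem for PD-RAG follows from two pointwise inequalities for the candidate answer and its noisy count. The proof evaluates a tail of the noise only once, to write $\delta(t)$ in closed form.

**Limitations and future work.** Like the original theorem, ours does not cover implementations that sample from one distribution and score with another. The optimality in Proposition 2 is a worst case over models, and a particular language model may leak less. We do not claim that $\varepsilon_\perp$ or the budget with retries is optimal. Finding the exact budget with retries is a natural next step.

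## A Privacy Analysis: Proof of Theorem 1

### A.1 Setup and Pointwise Comparison

By (A1), the two retrieved sets can be listed so that the lists agree outside one position. Apply the same uniformly random partition of the positions to both lists. The claimed inequalities are preserved by averaging, so we may fix this partition. The groups then agree outside one index $j$. Primes mark quantities for $D'$.

Given seed $i$, the candidate answer and the noisy count have joint mass function

$$w_i(y,x)=p_i(y)\,\mu\big(x-\tau_i(y)\big),\qquad (y,x)\in\Omega\times\mathbb Z.$$

**Lemma 1.** *At every point $(y,x)$,*

$$w_i\le\beta w_i'\quad\text{and}\quad w_i'\le\beta w_i\qquad\text{for }i\ne j, \tag{5}$$

$$\tau_j\,w_j\le\alpha\sum_{i\ne j}w_i. \tag{6}$$

*Proof.* For $i\ne j$ we have $p_i=p_i'$, and $|\tau_i-\tau_i'|\le1$ because only $j$ can enter or leave the set in (2). Adjacent values of $\mu$ differ by a factor $\beta$, which gives (5).

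Each of the $\tau_j(y)$ groups $i\ne j$ in the bin of $j$ has $\tau_i(y)=\tau_j(y)$ and $p_j(y)\le\alpha p_i(y)$, hence $w_j\le\alpha w_i$. Adding these inequalities gives (6). $\square$

### A.2 Passing Case Bound

By (6) and then (5),

$$\sum_i w_i\ \le\ \Big(1+\frac\alpha t\Big)\sum_{i\ne j}w_i+\Big(1-\frac{\tau_j}{t}\Big)w_j\ \le\ e^{\varepsilon(t)}\sum_i w_i'+\Big(1-\frac{\tau_j}{t}\Big)w_j. \tag{7}$$

Multiply by $(1-\psi)/m$ and sum over $y\in S$ and $x\ge K$. With $h(c)=(1-c/t)\Pr[Z\ge K-c]$, this gives

$$\Pr[\mathcal F(D)\in S]\ \le\ e^{\varepsilon(t)}\Pr[\mathcal F(D')\in S]+\frac{1-\psi}{m}\sum_{y\in S}p_j(y)\,h\big(\tau_j(y)\big). \tag{8}$$

For $c\ge0$, the factor $1-c/t$ is at most $1$ and is positive only if $c<t$, so $h(c)\le\Pr[Z\ge K-t]$. The last term of (8) is therefore at most $\frac{1-\psi}{m}\Pr[Z\ge K-t]$, which equals $\delta(t)$ by (1).

### A.3 Rejection Case Bound

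Given seed $i$, the rejection probability is $r_i=\sum_{y,x}f(x)\,w_i(y,x)$, where $f(x)=1$ for $x<K$ and $f(x)=\psi$ for $x\ge K$. In particular, all $r_i$ and $r_i'$ lie in $[\psi,1]$.

Let $i\ne j$. The functions $\beta w_i'-w_i$ and $\beta w_i-w_i'$ are nonnegative by (5), and each sums to $\beta-1$. Since $\psi\le f\le1$,

$$\beta r_i'-r_i\ \ge\ \psi(\beta-1)\ \ge\ \psi(\beta r_i-r_i'). \tag{9}$$

Rearranging gives $(1+\beta\psi)r_i\le(\beta+\psi)r_i'$, that is, $r_i-\zeta r_i'\le0$. For the remaining seed, $r_j-\zeta r_j'\le1-\zeta\psi$, and $1-\zeta\psi=\frac{1-\psi^2}{1+\beta\psi}$ is positive.

Let $r$ and $r'$ be the rejection probabilities under $D$ and $D'$. Averaging over the seed and using $r'\ge\psi$,

$$r\ \le\ \zeta r'+\frac{1-\zeta\psi}{m}\ \le\ \Big(\zeta+\frac{1-\zeta\psi}{m\psi}\Big)r'\ =\ e^{\varepsilon_\perp}r'.$$

Finally, $\zeta\le\beta$ because $\psi\le\beta^2\psi$. This proves Theorem 1. $\square$

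**Combined Guarantee.** For an arbitrary output set $S$, adding the bounds for $S\cap\Omega$ and $S\cap\{\perp\}$ shows that $\mathcal F$ is $(\max\{\varepsilon(t),\varepsilon_\perp\},\delta(t))$-DP.

## B Tightness and Composition

### B.1 Proof of Proposition 2

**Upper bound.** We have $h(0)>0$ and $h(c)\le0$ for $c\ge t$. The last term of (8) is thus at most

$$\frac{1-\psi}{m}\max_{c\in\{0,\dots,t-1\}}h(c).$$

By (1), $h(t-k)=\frac kt\beta^{-k}\Pr[Z\ge K-t]$ for $1\le k\le t$, so this quantity equals $\delta^*(t)$. Since $\frac kt\beta^{-k}\le\beta^{-1}$, we get $\delta^*(t)\le\delta(t)/\beta$.

**Lower bound.** Let $c$ attain the maximum, so that $c\le t-1\le m-1$. Take corpora of $N=m$ documents, all retrieved, so that each group is one document. Let $D'$ replace $d\in D$ by $d'$. Let $\Omega$ have two elements, one of which is $y$. Give $y$ probability $1-\eta$ under $d$, probability $1/\alpha$ under $c$ of the shared documents, and probability $\eta$ under $d'$ and all other documents.

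For small $\eta>0$, the probabilities $1-\eta$ and $1/\alpha$ lie in bin $-1$, while $\eta$ does not. This bin holds $c+1$ groups under $D$ and $c$ groups under $D'$. Put $u=\frac{1-\psi}{m}\Pr[Z\ge K-c]$. As $\eta\to0$, Eq. (1) gives

$$\Pr[\mathcal F(D)=y]\to\Big(1+\frac c\alpha\Big)u,\qquad \Pr[\mathcal F(D')=y]\to\frac{c}{\alpha\beta}\,u.$$

Hence $\Pr[\mathcal F(D)=y]-e^{\varepsilon(t)}\Pr[\mathcal F(D')=y]\to(1-c/t)\,u=\delta^*(t)$. $\square$

### B.2 Proof of Corollary 3

Fix $S\subseteq\Omega$. With the partition random again, put $a=\Pr[\mathcal F(D)\in S]$ and $r=\Pr[\mathcal F(D)=\perp]$. Let $\phi$ be the probability that the fallback answer lies in $S$. The full algorithm answers in $S$ with probability

$$\sum_{k=0}^{R}a\,r^k+\phi\,r^{R+1}.$$

Note that $\varepsilon_\perp>0$, since $\zeta>1$ and $1/\psi>1$. Theorem 1, Proposition 2 and $r\le1$ give, for $0\le k\le R$,

$$a\,r^k\le e^{\varepsilon(t)+R\varepsilon_\perp}a'(r')^k+\delta^*(t),\qquad r^{R+1}\le e^{(R+1)\varepsilon_\perp}(r')^{R+1}.$$

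Substituting these bounds proves the corollary. $\square$

**Dependence on the number of retries.** Take $N=m$, $D=\{d_1,\dots,d_m\}$ and $\Omega=\{y_1,\dots,y_m\}$. Let $d_i$ give $y_i$ probability $1-\eta$ and spread the rest evenly. Let $D'$ replace $d_1$ by a document that gives $y_1$ probability $\eta$, and let the fallback also give $y_1$ probability $\eta$.

Put $\pi=(1-\psi)\Pr[Z\ge K]>0$. For fixed $R$ and $\eta\to0$, the probability of returning $y_1$ tends to $\frac1m\big(1-(1-\pi)^{R+1}\big)$ under $D$ and to $0$ under $D'$. Since $\delta(t)<1/m$, the first limit exceeds $\delta(t)$ when $R$ is large. For such $R$, no finite $\varepsilon$ makes the full algorithm $(\varepsilon,\delta(t))$-DP for all models.
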